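# THE MARKOV CHAIN SELECTED BY MINIMUM DISCRIMINATION INFORMATION MODELING OF A WEAKLY MODULATED SOURCE

Claude

*Autonomous unpublished manuscript*

## Abstract

The transition matrix selected by minimum discrimination information (MDI) hidden Markov modeling is studied for long records of covariance measurements modulated by a finite Markov chain. The output covariances of the model are confined to a fixed compact set. In the limit of weak modulation, the MDI criterion is shown to become Whittle's spectral criterion with its log-determinant term deleted. The limiting problem is solved for a two-state source and autoregressive states which differ only in gain. In the further limit of long frames, the best $M$-state chain has the eigenvalues $1$ and $\rho\,\mathrm{sn}^2\big(\frac{2j-1}{2M-2}K(\rho),\rho\big)$, $1\le j<M$, where $\rho\in(0,1)$ is the second eigenvalue of the source. The limiting minimum is given by a ratio of theta functions and strictly decreases with $M$. In this regime, therefore, MDI recovers neither the dynamics nor the order of the source.

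## 1. Introduction

Ephraim, Dembo, and Rabiner [1], [2] proposed to fit a Gaussian hidden Markov model (HMM) to a sequence of partial covariance matrices by the MDI criterion. This criterion is the least divergence from the model among all probability distributions (PD's) which have the given covariances. They derived a descent algorithm and proved its local convergence under a compactness assumption. Relations between MDI and maximum likelihood (ML) modeling were examined in [3]. ML estimation is consistent under mild conditions [4], but we know of no work which identifies the chain that MDI selects from a long record.

We ask this question for error-free measurements. The source is driven by a Markov chain, and we are given the covariance of each frame conditional on the realized state. (The unconditional covariances of a stationary source are all equal and say nothing about its transitions.) We treat long records and weak modulation. The results concern global minimization of the criterion, by any algorithm.

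We first reduce the problem to a spectral one, for every band, every compact class of output covariances which can match the mean measurement, and every number of states. We then solve the spectral problem for a two-state source whose autoregressive (AR) states differ only in gain. As an example, take a symmetric source with a mean state duration of 101 frames, and a range of gains centered at its mean gain. With long frames, the best two-state model has a limiting mean duration of 11 frames, although the true model belongs to the class being searched. Each additional state improves the criterion.

The explanation is that MDI tries to reproduce the *square root* of the source spectrum. Square-root spectra are familiar from half-whitening in waveform coding [5]. Related laws hold for Gaussian coding with source-uncorrelated distortion [6] and for correlated noise in differential privacy, where near-optimal rational approximations are known [7]. Those problems concern linear systems. Here the optimization is over all finite Markov chains, including nearly reducible chains chosen after the data are seen, and positivity restricts the attainable spectra.

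The extremal rational function which appears below is Zolotarev's [8]. Integral extremal properties of the associated Blaschke products were studied by Osipenko [9]. We prove the version we need, with its equality case, and do not claim this type of extremality as new.

## 2. MDI modeling from long records

### 2.1 Problem Formulation

Let $y_0,\dots,y_T\in R^N$, let $B$ be a symmetric band containing the diagonal, and let $\#$ denote transpose. For a symmetric matrix $X$, let $[X]$ be the vector of its entries in $B$ on or above the diagonal. Put $u_t\triangleq[y_ty_t^\#]$.

An $M$-state model $\lambda=(\pi,A,S)$ has a Markov state sequence $x$ with initial PD $\pi$ and transition matrix $A$. Given $x$, the $y_t$ are independent, zero mean, and Gaussian with covariances $S_{x_t}$. Each $S_\beta$ belongs to a fixed compact set $\mathcal S$ of positive definite matrices. We write $V_\beta$ for the covariance of $u_t$ in state $\beta$. These matrices are uniformly positive definite. The MDI measure is
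$$\nu(R,P_\lambda)\triangleq\inf\{D(Q\|P_\lambda):\ E_Qy_t=0,\ E_Qu_t=[R_t],\ 0\le t\le T\}.$$

The measurements are
$$[R_t]=\bar r+\varepsilon\xi_t,\tag{1}$$
where $\xi_t$, $t\in\mathbb Z$, is a zero mean function of the state of a stationary, irreducible, aperiodic, finite Markov chain. Let $\Phi$ be the spectral density of $\xi$. An *MDI estimate* is any sequence of $M$-state models $\hat\lambda_T$ with
$$\nu(R,P_{\hat\lambda_T})\le\inf_\lambda\nu(R,P_\lambda)+o(T).$$

Put $d_\beta\triangleq[S_\beta]-\bar r$. Let $\mathcal H_M$ be the compact set of models with $\pi A=\pi$ and $\sum_\beta\pi_\beta d_\beta=0$. We assume that it is nonempty. The estimates are not required to lie in it.

For $\lambda\in\mathcal H_M$, the process $u_t-\bar r$ is the sum of $d_{x_t}$ and an uncorrelated white noise of covariance $\sum_\beta\pi_\beta V_\beta$. Let $C_k\triangleq E_\lambda(u_k-\bar r)(u_0-\bar r)^\#$. As a contraction of $L^2(\pi)$, $A$ is the orthogonal sum of a unitary operator and an operator of spectral radius less than one. Hence the spectrum of $u_t-\bar r$ consists of finitely many atoms and a continuous, rational, uniformly positive definite density $\Phi_\lambda$. Define
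$$J(\lambda)\triangleq\frac12\int\operatorname{tr}(\Phi\,\Phi_\lambda^{-1}),\qquad c_M\triangleq\inf_{\mathcal H_M}J,\tag{2}$$
where an unadorned integral is the average over $\omega\in[-\pi,\pi]$. Adding $\frac12\int\ln\det\Phi_\lambda$ to $J$ would give Whittle's criterion [10].

**Theorem 1:** The infimum in (2) is attained. For every $\delta>0$ there is an $\varepsilon_0>0$ such that, for each $0<\varepsilon<\varepsilon_0$, with probability one every MDI estimate satisfies the following for all large $T$.

(i) $\big|\nu(R,P_{\hat\lambda_T})/(T\varepsilon^2)-c_M\big|<\delta$.

(ii) $(\hat A_T,\hat S_T)$ is within $\delta$ of the pair $(A,S)$ of some minimizer of $J$ on $\mathcal H_M$. □

The proof occupies the rest of this section. We begin with a variational form of $J$. For a real matrix filter $G=(G_k)$ of finite length, put $\zeta_t\triangleq\sum_kG_k\xi_{t-k}$ and
$$J_G(\lambda)\triangleq E\zeta_0^\#\xi_0-\frac12\sum_kE\zeta_k^\#C_k\zeta_0 .$$
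The matrices $\Gamma_k\triangleq E\zeta_k\zeta_0^\#$ decay exponentially, so $J_G$ is continuous on $\mathcal H_M$. Let $G(\omega)$ be the transfer function, and let $\mu_\omega$ be the masses of the atoms. Completing the square gives
$$2(J-J_G)=\int\operatorname{tr}\big[\Phi_\lambda(G-\Phi_\lambda^{-1})\Phi(G-\Phi_\lambda^{-1})^*\big]+\sum_\omega\operatorname{tr}\big[\mu_\omega (G\Phi G^*)(\omega)\big].$$
The right side is nonnegative. It becomes arbitrarily small if $G$ uniformly approximates $\chi\Phi_\lambda^{-1}$, where $\chi$ is an even continuous cutoff which is zero at the atoms and one outside small neighborhoods of them. Thus
$$J=\sup_GJ_G,\tag{3}$$
and the countably many filters whose entries are rational numbers suffice.

We also need a standard expansion.

**Lemma 1:** Let $(z_t)$ be a stationary, irreducible, aperiodic, finite chain with PD $P$. Let $F=\sum_{t=0}^Tf_t(z_t)$ with $|f_t|\le\eta\le1$, and let $\tilde P\propto e^FP$. Then, for $|h|\le1$,
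$$\ln Ee^F=EF+\tfrac12\operatorname{Var}F+O(T\eta^3),\qquad D(\tilde P\|P)=\tfrac12\operatorname{Var}F+O(T\eta^3),$$
$$\tilde Eh(z_t)=Eh(z_t)+\operatorname{Cov}(h(z_t),F)+O(\eta^2).$$
The constants depend only on the chain.

*Proof:* Choose $k$ so that all $k$-step transition probabilities are at least $p>0$. Under $P_s\propto e^{sF}P$, $0\le s\le1$, the process is an inhomogeneous Markov chain. Its $k$-step rows are proportional to $w_t(\alpha,\beta)b_t(\beta)$, with $pe^{-k}\le w_t\le e^k$ and $b_t>0$. They are therefore comparable within a fixed factor. By Doeblin's argument, bounded functions of a past and a future separated by $l$ steps have covariance $O(\gamma^l)$, with $\gamma<1$, uniformly in $s$ and $T$.

A mixed third central moment is the covariance of its first or last centered factor with the product of the other two. It thus decays exponentially in the larger of its two time gaps. Summing over the times shows that the third derivative of $\ln Ee^{sF}$ is $O(T\eta^3)$, and that the second derivative of $E_sh(z_t)$ is $O(\eta^2)$. Taylor's formula gives all three assertions. □

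### 2.2 Construction of a source PD

**Lemma 2:** For every $\delta>0$ and each sufficiently small $\varepsilon$, with probability one
$$\limsup_{T\to\infty}\ \inf_\lambda\nu(R,P_\lambda)/(T\varepsilon^2)\le c_M+\delta .$$

*Proof:* Let $\lambda\in\mathcal H_M$. Replacing $A$ by $(1-\eta)A+\eta\mathbf 1\pi$ keeps the model in $\mathcal H_M$ and multiplies $C_k$ by $(1-\eta)^{|k|}$. As $\eta\to0$, the new density tends to $\Phi_\lambda$ away from the atoms, and its inverse stays bounded. We may therefore fix $\lambda\in\mathcal H_M$ with $J(\lambda)<c_M+\delta/2$ and with $A$ positive on the support of $\pi$.

Now $C_k$ and the Fourier coefficients $G_k$ of $\Phi_\lambda^{-1}$ decay exponentially. With $\psi_t\triangleq\varepsilon\sum_kG_k\xi_{t-k}$, we have, for some $\gamma<1$,
$$\sum_{s=0}^TC_{t-s}\psi_s=\varepsilon\xi_t+O(\varepsilon b_t),\qquad b_t\triangleq\gamma^t+\gamma^{T-t}.\tag{4}$$
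Draw $x$ from the chain of the model tilted by $F=\sum_t\psi_t^\#d_{x_t}$. By Lemma 1 and (4),
$$e_t\triangleq\varepsilon\xi_t-\tilde E(d_{x_t}+V_{x_t}\psi_t)=O(\varepsilon^2+\varepsilon b_t).$$

Given $x$, draw the $y_t$ independently. For $y_t$, use the output PD of state $x_t$, exponentially tilted by a linear form in $u_t$ so that the mean of $u_t$ moves by $\Delta_t\triangleq V_{x_t}\psi_t+e_t$. For small $\varepsilon$ this tilt exists by the inverse function theorem. It is zero mean Gaussian, and its divergence from the output PD is
$$\tfrac12\Delta_t^\#V_{x_t}^{-1}\Delta_t+O(|\Delta_t|^3)=\tfrac12\psi_t^\#V_{x_t}\psi_t+O(\varepsilon^3+\varepsilon^2b_t).$$

The resulting PD satisfies the constraints exactly. The divergence of the joint PD of $(x,y)$ bounds that of $y$. The chain rule, Lemma 1, and (4) therefore give
$$\nu(R,P_\lambda)\le\frac12\sum_{s,t}\psi_t^\#C_{t-s}\psi_s+O(T\varepsilon^3+1)=\frac\varepsilon2\sum_t\psi_t^\#\xi_t+O(T\varepsilon^3+1).$$
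By the ergodic theorem, $\frac{\varepsilon}{2T}\sum_t\psi_t^\#\xi_t\to\varepsilon^2J(\lambda)$. □

### 2.3 Minimization over all models

Lemma 1 is not uniform over the chains of the models, since they may mix arbitrarily slowly. For the lower bound we apply it to the chain of the source.

Fix a finite filter $G$. For $\varepsilon$ below some $\varepsilon_G>0$, define
$$W(\xi,x)\triangleq\ln E_\lambda\Big[\exp\Big(\varepsilon\sum_t\zeta_t^\#(u_t-\bar r)\Big)\,\Big|\,x\Big],\qquad L(x)\triangleq\ln E_\xi\,e^{W(\xi,x)} .$$
The first expectation is over $y$ only, and the second is over the source only. We have
$$W=\sum_t\big[\varepsilon\zeta_t^\#d_{x_t}+\tfrac12\varepsilon^2\zeta_t^\#V_{x_t}\zeta_t+O(\varepsilon^3)\big].$$
For fixed $x$, each summand is a function of a block of source states, and the blocks of positive probability form an irreducible aperiodic chain. Lemma 1 gives, uniformly in $x$ and $\lambda$,
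$$L(x)=\frac{\varepsilon^2}2\Big[\sum_t\operatorname{tr}(\Gamma_0V_{x_t})+\sum_{s,t}d_{x_t}^\#\Gamma_{t-s}d_{x_s}\Big]+O(T\varepsilon^3).\tag{5}$$
In the rest of this section, $P_\lambda$ also denotes the joint PD of $(x,y)$.

**Lemma 3:** Fix $G$ and $\varepsilon<\varepsilon_G$. With probability one, for all large $T$, all $M$-state models $\lambda$, and all PD's $Q$ of $(x,y)$ with $E_Qu_t=[R_t]$,
$$D(Q\|P_\lambda)\ge\varepsilon^2\sum_t\zeta_t^\#\xi_t-E_QL(x)-O(\ln T).\tag{6}$$

*Proof:* Apply the entropy inequality
$$D(Q\|P)\ge E_QH-\ln E_Pe^H\tag{7}$$
to $H=\varepsilon\sum_t\zeta_t^\#(u_t-\bar r)-L(x)$. It remains to bound $\sup_\lambda\sum_xP_\lambda(x)e^{W(\xi,x)-L(x)}$ by a power of $T$.

We use the counting argument of universal coding [11]. Group the sequences $x$ by initial state and transition counts, and let $\hat p(x)$ be the reciprocal of the size of the group of $x$. Then $P_\lambda(x)\le\hat p(x)$ and $\sum_x\hat p(x)\le M(T+1)^{M^2}$.

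The functions $W$ and $L$ depend on $\lambda$ only through $S$, with Lipschitz constant $O(T)$. Take a $1/T$-net of $\mathcal S^M$ of polynomial size. The supremum is at most a constant times
$$\sum_{S\in\text{net}}\ \sum_x\hat p(x)\,e^{W(\xi,x)-L(x)} .$$
Since $E_\xi e^{W-L}=1$, this sum has polynomially bounded expectation. Markov's inequality and the Borel–Cantelli lemma finish the proof. □

*Proof of Theorem 1:* For a given $\varepsilon$, call a realization of the source typical if the following hold:

- the conclusion of Lemma 2, for every rational $\delta$ to which it applies;
- the conclusion of Lemma 3, for every rational $G$ with $\varepsilon<\varepsilon_G$;
- $T^{-1}\sum_t\zeta_t^\#\xi_t\to E\zeta_0^\#\xi_0$, for every rational $G$.

Almost every realization is typical.

Take any sequence $\varepsilon_j\to0$, and for each $j$ a typical realization and an MDI estimate. Let $\lambda_j$ be that estimate at any sufficiently large length $T_j$. Specifically, we require that $T_j\varepsilon_j^2\ge j$, and that the finite-length errors be at most $T_j\varepsilon_j^2/j$ in Lemma 2, in the definition of the estimate, and in (6) and the ergodic sums for those of the first $j$ filters to which they apply.

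Choose a feasible PD whose divergence is within $1$ of $\nu(R,P_{\lambda_j})$. Extend it to a PD $Q_j$ of $(x,y)$ by means of $P_{\lambda_j}(x\mid y)$, which leaves the divergence unchanged. Then
$$D(Q_j\|P_{\lambda_j})\le(c_M+o(1))\,T_j\varepsilon_j^2 .\tag{8}$$
Let $w_j$ be the time average of the PD of $x_t$ under $Q_j$. Along a subsequence, $(w_j,A_j,S_j)$ converges to some $\lambda^*=(\pi,A,S)$.

By (8), the chain rule, and Pinsker's inequality, the time average of
$$E_{Q_j}\big\|Q_j(x_{t+1}=\cdot\mid x_0,\dots,x_t)-A_j(x_t,\cdot)\big\|_1$$
is $O(\varepsilon_j)$. By induction on $k$, the time-averaged PD of $(x_t,\dots,x_{t+k})$ converges to that of the chain $(\pi,A)$. For $k=1$ its two marginals differ by $O(1/T_j)$, so $\pi A=\pi$.

Next apply (7) to $H=\varepsilon_j\sum_ta^\#(u_t-[S_{x_t}])$, where $a$ is an arbitrary unit vector. Since $\ln E_{\lambda_j}e^H=O(T_j\varepsilon_j^2)$, (1) and (8) give $\sum_\beta w_{j,\beta}d_\beta=O(\varepsilon_j)$. Hence $\lambda^*\in\mathcal H_M$.

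Finally, (5), (6), and the convergence of the averaged PD's give
$$\liminf_j D(Q_j\|P_{\lambda_j})/(T_j\varepsilon_j^2)\ge J_G(\lambda^*)$$
for every rational $G$. By (3) and (8), $J(\lambda^*)=c_M$, and $\nu(R,P_{\lambda_j})/(T_j\varepsilon_j^2)\to c_M$ along the subsequence. This proves that the infimum is attained. If the remaining assertion failed for some $\delta$, the sequences above could be chosen to violate (i) or (ii) for every $j$, which is a contradiction. □

## 3. Analysis of the selected chain

### 3.1 Gain modulation

Let $\Sigma$ be a positive definite matrix whose inverse vanishes outside $B$. An AR covariance of the form used in [1] has this property if its order does not exceed the bandwidth. Fix $0<g_-<m<g_+$, and take
$$\mathcal S=\{g\Sigma:\ g_-\le g\le g_+\},\qquad R_t=(m+\varepsilon\xi_t)\Sigma .$$
From now on $\xi_t$ is a *scalar* function, of mean zero and variance one, of a stationary irreducible two-state chain with second eigenvalue $\rho\in(0,1)$. Its spectral density is $\varphi=\varphi_\rho$, where
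$$\varphi_\tau(\omega)\triangleq\frac{1-\tau^2}{1+\tau^2-2\tau\cos\omega}.$$
For small $\varepsilon$ and $M\ge2$, the source is one of the admissible models.

For $\lambda\in\mathcal H_M$ the gain process $g_{x_t}$ has mean $m$. Since $E(g_+-g)(g-g_-)\ge0$, its variance is at most
$$v\triangleq(g_+-m)(m-g_-),$$
with equality if and only if it takes only the values $g_\pm$. Let $f_\lambda$ be the density of the absolutely continuous part of its spectrum. Then $\int f_\lambda\le v$.

Let $V$ be the covariance of $[yy^\#]$ for $y\sim N(0,\Sigma)$. We have $\Phi=\varphi[\Sigma][\Sigma]^\#$ and $\Phi_\lambda=f_\lambda[\Sigma][\Sigma]^\#+(Eg^2)V$. There is a vector $a$ with $a^\#[yy^\#]=y^\#\Sigma^{-1}y$. It satisfies $a^\#[\Sigma]=N$, and the Gaussian fourth moment formula gives $Va=2[\Sigma]$. Hence $\Phi_\lambda a=(Nf_\lambda+2Eg^2)[\Sigma]$, and
$$J(\lambda)=\frac12\int\frac{\varphi}{f_\lambda+2Eg^2/N}.\tag{9}$$
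When the models are described by their gains, $\mathcal H_M$ does not depend on $N$ or $\Sigma$.

### 3.2 A prescribed number of states

Let $K=K(\rho)$ be the complete elliptic integral of the first kind with modulus $\rho$, and let $q\triangleq\exp(-\pi K(\sqrt{1-\rho^2})/K)$ be the nome. Put $n\triangleq M-1$, and define
$$\theta_4(q)\triangleq\prod_{j\ge1}(1-q^{2j})(1-q^{2j-1})^2,\qquad \kappa_n\triangleq\Big[\frac{\theta_4(q)}{\theta_4(q^{2n})}\Big]^4,$$
$$\tau_j\triangleq\rho\,\mathrm{sn}^2\Big(\frac{2j-1}{2n}K,\ \rho\Big),\qquad j=1,\dots,n.$$

**Theorem 2:** In the setting of Section 3.1, fix $M\ge2$ and let $N\to\infty$. Then $c_M\to\kappa_n/(2v)$. For any choice of minimizers of $J$, the eigenvalues of the transition matrix tend to $1,\tau_1,\dots,\tau_n$, and every gain approaches the set $\{g_-,g_+\}$. □

By Theorem 1, this describes the MDI estimates themselves, with the limits taken in the order $T\to\infty$, $\varepsilon\to0$, $N\to\infty$. Every $\tau_j$ is smaller than $\rho$, and $\kappa_n$ strictly decreases with $n$.

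For $M=2$ we obtain
$$\tau_1=\frac{\rho}{1+\sqrt{1-\rho^2}},\qquad\kappa_1=\sqrt{1-\rho^2}.$$
If the source is symmetric and $m=(g_-+g_+)/2$, a mean duration of $l$ frames is thus estimated as $1+\sqrt{l-1}$. Note also that $f_\lambda=v\varphi$ and $f_\lambda\equiv v$ give the same limit $1/(2v)$ in (9). With the extreme gains, the true correlation scores no better than a memoryless model.

The proof uses two lemmas. Let $\langle\cdot\rangle$ denote the average over a period.

**Lemma 4:** Let $k$ be even, positive, $2\pi$-periodic and integrable, with $k''>0$ on $(0,2\pi)$ and $k(0+)=\infty$. For a fixed $L\ge2$, let $U(\alpha)=\sum_{j=1}^Lk(\alpha-\alpha_j)$. Then $\langle\coth U\rangle$ is minimal exactly when the nodes $\alpha_j$ are equally spaced on the circle.

*Proof:* Let $U^*$ correspond to equal spacing, and suppose that the $\alpha_j$ are not equally spaced. Number them in nondecreasing order, with $\alpha_{j+L}=\alpha_j+2\pi$. Fix $r>\min U^*$. The set $I^*=\{U^*\ge r\}$ consists of $L$ arcs of length $2\delta<2\pi/L$, centered at the nodes of $U^*$.

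Let $(\eta_j)$ minimize $\sum_{j=1}^L(\eta_j-\alpha_j)^2$ subject to $\eta_{j+1}-\eta_j\ge2\delta$ and $\eta_{j+L}=\eta_j+2\pi$. The Kuhn–Tucker conditions give
$$\alpha_j-\eta_j=\mu_j-\mu_{j-1},$$
where $\mu_j\ge0$ is periodic and vanishes unless $\eta_{j+1}-\eta_j=2\delta$.

Let $I$ be the union of the arcs $[\eta_j-\delta,\eta_j+\delta]$. It has the same measure as $I^*$. If the arcs numbered $i,\dots,i'$ form a component of $I$, then $\mu_{i-1}=\mu_{i'}=0$, so $\eta_i\le\alpha_i\le\alpha_{i'}\le\eta_{i'}$. Each $\alpha_j$ is therefore interior to the component which contains $\eta_j$.

The function $H(s)\triangleq\int_Ik(\alpha-s)\,d\alpha$ equals a constant minus the same integral over the complement of $I$. It is thus concave inside each component. Hence
$$\sum_j[H(\alpha_j)-H(\eta_j)]\ge\sum_jH'(\alpha_j)(\mu_j-\mu_{j-1})=\sum_j\mu_j[H'(\alpha_j)-H'(\alpha_{j+1})]\ge0 .$$

Put $\bar k(s)\triangleq\int_{-\delta}^\delta k(s+\alpha)\,d\alpha$. This function is strictly convex on $[2\delta,2\pi-2\delta]$. For $0<l<L$, the differences $\eta_{j+l}-\eta_j$ lie in that interval and have average $2\pi l/L$. Jensen's inequality gives
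$$\int_IU\,d\alpha\ge\sum_jH(\eta_j)=\sum_{l=0}^{L-1}\sum_j\bar k(\eta_{j+l}-\eta_j)>L\sum_{l=0}^{L-1}\bar k(2\pi l/L)=\int_{I^*}U^*d\alpha .$$
The inequality is strict because equally spaced $\eta_j$ would force all $\mu_j=0$, and hence $\alpha_j=\eta_j$.

It follows that $\langle(U-r)_+\rangle>\langle(U^*-r)_+\rangle$. Since $\langle U\rangle=\langle U^*\rangle$, also $\langle(r-U)_+\rangle>\langle(r-U^*)_+\rangle$. For $r\le\min U^*$ the last average is zero. The lemma follows from
$$\coth s=1+\int_0^\infty(r-s)_+\coth''(r)\,dr,\qquad\coth''>0 .\qquad\square$$

**Lemma 5:** Let $f\ge0$ be a bounded, nonzero ratio of real polynomials in $\cos\omega$, with numerator degree at most $n-1$ and denominator degree at most $n$. Then
$$\int f\cdot\int\frac\varphi f\ \ge\ \kappa_n .\tag{10}$$
Equality holds exactly for the positive multiples of one function $f^*$. It has the form $f^*=\sum_{j=1}^nb_j\varphi_{\tau_j}$, with $b_j>0$ and $\sum_jb_j=1$.

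*Proof:* For $h>0$, let $\ell$ be the modulus whose nome is $e^{-h}$, let $\ell'=\sqrt{1-\ell^2}$, and put
$$Z_h(\alpha)\triangleq\mathrm{dn}(K(\ell)\alpha/\pi,\ \ell)/\sqrt{\ell'}.$$
We use the following classical facts [8].

- $Z_h$ is even and $2\pi$-periodic, decreases on $[0,\pi]$, and satisfies $Z_h(\alpha+\pi)=1/Z_h(\alpha)$.
- It maps the cylinder $|\operatorname{Im}\alpha|<h$, taken modulo $2\pi$, properly and two-to-one onto the right half-plane. It has poles at $\pm ih$ and zeros at $\pi\pm ih$.
- $\langle Z_h\rangle=\pi/(2K(\ell)\sqrt{\ell'})=\theta_4(e^{-2h})^{-2}$.

On the real axis, the Green function of the cylinder with pole at $0$ is the periodized Green function of the strip,
$$k_h(\alpha)=\sum_{j\in\mathbb Z}\ln\coth\frac{\pi|\alpha+2\pi j|}{4h}.$$
It satisfies the assumptions of Lemma 4. Pulling back the Green function of the half-plane gives, for real $\alpha$ and $\alpha'$,
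$$\ln\left|\frac{Z_h(\alpha)+Z_h(\alpha')}{Z_h(\alpha)-Z_h(\alpha')}\right|=k_h(\alpha-\alpha')+k_h(\alpha+\alpha').\tag{11}$$

Choose $h$ so that $e^{-2h}=q$. By Landen's transformation, $\ell=2\sqrt\rho/(1+\rho)$ and $K(\ell)=(1+\rho)K$. Put $z\triangleq\varphi^{-1/2}$, so that $z^2$ is affine in $\cos\omega$. The substitution $\cos(\omega/2)=\mathrm{sn}(K(\ell)\alpha/\pi,\ell)$ maps $[0,\pi]$ onto itself and gives
$$z=Z_h(\alpha),\qquad|d\omega|=\theta_4(q)^2z\,|d\alpha| .$$
With $F\triangleq zf$, the left side of (10) is therefore $\theta_4(q)^4\langle F\rangle\langle1/F\rangle$. We may assume that it is finite, and scale $f$ so that $\langle F\rangle=\langle1/F\rangle$. Then
$$\int f\cdot\int\frac\varphi f=\theta_4(q)^4\Big\langle\frac{1+X^2}{1-X^2}\Big\rangle^2,\qquad X\triangleq\frac{1-F}{1+F}.\tag{12}$$

Write $f=p_1(z^2)/p_0(z^2)$. Then $X=p(z)/p(-z)$, where $p(z)=p_0(z^2)-zp_1(z^2)$ has degree at most $2n$. Thus $|X|$ is the product of the factors $|z-a|/|z+a|$ over the roots $a$ of $p$.

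Replace each root $a$ by $|a|$, and then by the nearest point of the interval $Z_h([0,\pi])$. If there are fewer than $2n$ roots, add roots in that interval. Each such change strictly lowers the product almost everywhere on the interval. By (11), we obtain $|X|\ge e^{-U}$, where $U$ is a sum of translates of $k_h$ with $4n$ nodes $\pm\alpha_1,\dots,\pm\alpha_{2n}$, and $\alpha_j\in[0,\pi]$. The average in (12) is then at least $\langle\coth U\rangle$.

These nodes are equally spaced exactly when, after reordering, $\alpha_j=(2j-1)\pi/(4n)$. For that choice put
$$X^*\triangleq\prod_{j=1}^{2n}\frac{Z_h(\alpha_j)-z}{Z_h(\alpha_j)+z},\qquad F^*\triangleq\frac{1-X^*}{1+X^*}.$$
By Lemma 4, the average in (12) is at least its value at $X^*$, with equality only if $X=X^*$.

Regrouping the series for $k_h$ gives
$$-\ln|X^*|=k_{2nh}(2n\alpha-\pi/2)+k_{2nh}(2n\alpha+\pi/2).$$
Apply (11) with $2nh$ in place of $h$. Since $Z_{2nh}(\pi/2)=1$ and $X^*>0$ at $\alpha=0$, analytic continuation yields
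$$F^*=1/Z_{2nh}(2n\alpha).\tag{13}$$
Hence $\langle F^*\rangle=\langle1/F^*\rangle=\theta_4(q^{2n})^{-2}$, which proves (10). Moreover, $F^*$ is an odd polynomial in $z$ of degree $2n-1$ divided by an even one of degree $2n$. So $F^*/z$ is admissible, and it is the only extremal up to scale.

It remains to find its partial fractions. By (13), $F^*$ has poles at $\alpha=ih\pm(2j-1)\pi/(2n)$, $j=1,\dots,n$. The identity $\mathrm{dn}(u+iK')=-i\,\mathrm{cs}\,u$ places them at $z=\mp iy_j$, where
$$y_j=\mathrm{cs}\Big(\frac{2j-1}{2n}K(\ell),\ \ell\Big)\Big/\sqrt{\ell'} .$$
These $2n$ points are distinct, so they are all the poles and each is simple. In the right half-plane $|X^*|<1$ and hence $\operatorname{Re}F^*>0$, so the residues are positive. Thus $F^*/z$ is a positive combination of the functions $1/(z^2+y_j^2)$.

Landen's formula
$$\mathrm{cs}((1+\rho)u,\ \ell)=\frac{\mathrm{cn}(u,\rho)\,\mathrm{dn}(u,\rho)}{(1+\rho)\,\mathrm{sn}(u,\rho)}$$
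gives $y_j^2=(\rho-\tau_j)(1-\rho\tau_j)/[\tau_j(1-\rho^2)]$. Consequently
$$z^2+y_j^2=\frac{\rho\,(1+\tau_j^2-2\tau_j\cos\omega)}{\tau_j(1-\rho^2)},$$
whose reciprocal is a positive multiple of $\varphi_{\tau_j}$. Normalizing $F^*/z$ to have average one gives $f^*$. □

*Proof of Theorem 2:* We first realize $vf^*$ with exactly $M$ states, using the spectral representation of birth and death chains [12]. Let $p\triangleq(m-g_-)/(g_+-g_-)$. Consider the probability measure with mass $p$ at $1$ and mass $(1-p)b_j$ at $\tau_j$. Let $Y$ be its $M\times M$ Jacobi matrix. This is the symmetric tridiagonal matrix, with positive entries next to the diagonal, for which $(Y^k)_{11}$ is the $k$-th moment of the measure.

The eigenvalues $1,\tau_1,\dots,\tau_n$ of $Y$ are positive, so its diagonal is positive too. By the Perron–Frobenius theorem, it has a positive unit eigenvector $e$ for the eigenvalue $1$, and $e_1^2=p$. Set
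$$a_{\alpha\beta}=Y_{\alpha\beta}e_\beta/e_\alpha,\qquad\pi_\beta=e_\beta^2 .$$
Give state 1 the gain $g_+$ and all other states the gain $g_-$. This model lies in $\mathcal H_M$, and its gain covariance at lag $k\ge0$ is
$$(g_+-g_-)^2p\,[(Y^k)_{11}-p]=v\sum_jb_j\tau_j^k .$$
Its spectrum is $vf^*$, so (9) gives $2c_M\le\kappa_n/v$ for every $N$.

Now let $\lambda\in\mathcal H_M$ be arbitrary. The zero mean subspace of $L^2(\pi)$ has dimension at most $n$. Let $A_0$ be the part of $A$ on this subspace which has spectral radius less than one. Let $\gamma$ be the corresponding component of $g-m$. Then
$$f_\lambda=\big(\gamma,\ (I-A_0^2)(I+A_0^2-2A_0\cos\omega)^{-1}\gamma\big)_{L^2(\pi)}.\tag{14}$$
By Cramer's rule, $f_\lambda$ satisfies the degree conditions of Lemma 5.

Let $\lambda$ be a limit of minimizers along a sequence $N\to\infty$. For $\eta>0$, the functional $\int\varphi/(f_\lambda+\eta)$ is lower semicontinuous on $\mathcal H_M$. This follows from the argument for (3), applied to the gain process plus white noise of variance $\eta$. For large $N$ we have $2Eg^2/N\le\eta$. Letting $N\to\infty$ in (9), and then $\eta\to0$, we obtain
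$$\frac{\kappa_n}v\ \ge\ \liminf2c_M\ \ge\ \int\frac\varphi{f_\lambda}\ \ge\ \frac{\kappa_n}{\int f_\lambda}\ \ge\ \frac{\kappa_n}v .$$
Here the first two inequalities exclude $f_\lambda\equiv0$. Equality holds throughout, so $f_\lambda=vf^*$.

Comparing the poles of $vf^*$ with those of (14) shows that each $\tau_j$ is an eigenvalue of $A_0$. Hence $\pi$ has full support, and the eigenvalues of $A$ are $1,\tau_1,\dots,\tau_n$. The gain variance is $v$, so every gain equals $g_-$ or $g_+$. Since $\mathcal H_M$ is compact, the theorem follows. □

### 3.3 An unrestricted number of states

We now keep $N$ fixed. The sequence $c_M$ is nonincreasing, and we denote its limit by $c_\infty$. Put
$$\sigma^2\triangleq\frac{2(m^2+v)}N,\qquad\mu\triangleq\frac{v+\sigma^2}{\int\sqrt\varphi},\qquad s_k\triangleq\frac{\int\sqrt\varphi\,\cos k\omega}{\int\sqrt\varphi}.$$

**Theorem 3:** In the setting of Section 3.1, for every $N$,
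$$c_\infty\ \ge\ \frac{\big(\int\sqrt\varphi\big)^2}{2(v+\sigma^2)}=\frac{\theta_4(q)^4}{2(v+\sigma^2)}.\tag{15}$$
Equality holds if and only if
$$\frac{\sigma^2}{v+\sigma^2}\le1-2s_1+s_2 .\tag{16}$$
Under (16), $c_M>c_\infty$ for every $M$, and $f_\lambda+\sigma^2\to\mu\sqrt\varphi$ in $L^1$ along every sequence in $\bigcup_M\mathcal H_M$ for which $J(\lambda)\to c_\infty$.

*Proof:* The substitution in Lemma 5 gives $\int\sqrt\varphi=\theta_4(q)^2$. Let $w\triangleq f_\lambda+\sigma^2$. Then $\int w\le v+\sigma^2$, and $2J\ge\int\varphi/w$ by (9). Expanding the square,
$$0\le\int\frac{(w-\mu\sqrt\varphi)^2}{w}\le2\mu^2J(\lambda)-(v+\sigma^2).\tag{17}$$
This proves (15). No finite model attains the bound, because $\sqrt\varphi$ is not rational in $\cos\omega$. Since $c_M$ is attained, it exceeds the bound strictly.

Suppose that a sequence of models approaches the bound. By (17) and the Cauchy–Schwarz inequality, $w\to\mu\sqrt\varphi$ in $L^1$. Then $\int f_\lambda\to v$, so the total mass of the atoms tends to zero. The gain covariances $\gamma_k$ therefore tend to $(v+\sigma^2)s_k$ for $k\ge1$.

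The variables $X_t\triangleq(g_{x_t}-g_-)/(g_+-g_-)$ lie in $[0,1]$, so
$$X_1-X_0X_1-X_1X_2+X_0X_2=X_1(1-X_0)(1-X_2)+(1-X_1)X_0X_2\ge0 .$$
Taking expectations gives $v-2\gamma_1+\gamma_2\ge0$. In the limit this is (16).

Conversely, assume (16). Shrinking the Fourier contour onto the branch cut $[0,\rho]$ shows that, for $k\ge0$, $s_k$ is a fixed positive multiple of
$$\int_0^\rho\frac{x^k\,dx}{\sqrt{x(\rho-x)(1-\rho x)}}.$$
So $(s_k)$ is convex and decays exponentially. By (16), the sequence defined by $\gamma_0=v$ and $\gamma_k=(v+\sigma^2)s_k$ for $k\ge1$ is convex as well. Pólya's decomposition gives
$$\gamma_k=v\sum_{L\ge1}p_L(1-k/L)_+,\qquad p_L\triangleq L(\gamma_{L-1}-2\gamma_L+\gamma_{L+1})/v .$$
The $p_L$ are nonnegative, sum to one, and decay exponentially.

The covariance $v(1-k/L)_+$ is realized by a stationary chain with $2L$ states. This chain has a uniform phase, and every $L$ frames it draws an independent gain of mean $m$ from $\{g_-,g_+\}$. Any finite mixture of such chains lies in some $\mathcal H_M$ and has $2Eg^2/N=\sigma^2$. The $L$-th spectrum is bounded by $vL$, so the spectra of the truncated and renormalized mixtures converge uniformly to $\mu\sqrt\varphi-\sigma^2$. By (9), their values of $J$ converge to the bound (15). □

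The right side of (16) is positive, so the condition holds for all sufficiently long frames. For example, if $\rho=0.98$, $m=1$, and the gains range over $[1/2,3/2]$, then numerically $1-2s_1+s_2\approx0.223$, and (16) holds for $N\ge35$.
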